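\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\UC}{\mathcal{E}_{\mathrm{uc}}}
\newcommand{\Ag}{\mathcal{E}_{\mathrm{ag}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Sharp Lower Bound\\ for Agnostic Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Kontorovich showed that agnostic learning from $n$ examples with a
sample compression scheme of size $k$ can incur excess risk of order
$\sqrt{k\log(n/k)/n}$. We give a one-page proof, with explicit constants, for
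all $n\ge 16k$. The reconstruction function adds the retained points modulo $2$
and outputs the corresponding parity function, and the only tool in the analysis
is the Cauchy--Schwarz inequality. The same argument gives the sharp bound
$\sqrt{k\log(n)/n}$ for order-dependent schemes.
\end{abstract}

\section{Introduction}

A classifier that can be rebuilt from a few of its training examples cannot
overfit by much \citep{LW86,FW95}. In the agnostic setting, the analysis of
\citet{GHS05} shows that keeping the empirically best $k$ out of $n\ge ek$
examples gives expected excess risk at most of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{k\log(n/k)}{n}}.
\end{equation}
The logarithm is absent from the optimal rate for classes of VC dimension $k$
\citep{AB99}, and from the bounds for \emph{stable} compression schemes
\citep{BHMZ20,HK21}. For general schemes, \citet{HK19} proved that it is
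necessary. This paper gives a simpler proof of their theorem.

Their proof, the only earlier one we know of, splits the domain into $k$ blocks
of $m\approx n/k$ points. A retained point selects the classifier on its block,
namely the one that repeats the binary digits of the point's index. This embeds
a class of VC dimension $k\log_2 m$, and two estimates are then needed. The
first says that any learner gets a constant fraction of the digits wrong. It
uses a reduction to sufficient statistics and a coin-testing bound based on
Slud's inequality \citep[Lemma 5.1]{AB99}. The second says that the sample
contains an index with a much smaller fraction of wrong digits. It uses a lower
bound on the volume of a Hamming ball and a binomial moment generating function.

We keep their blocks, their use of one point to name a classifier on each block,
and their random target with slightly biased labels. The change is that a point
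now names a \emph{parity function}. Distinct parities disagree on exactly half of
a block, so all wrong names are equally bad, and the risk just counts the blocks
named correctly. There are then no digits to estimate and no near misses to
measure, and the sample need not offer a nearly optimal classifier at all. What
remains is a comparison of two numbers: in each block, the right name is in the
sample with probability above $5/8$, and the learner finds it with probability
at most $1/2$.

The ingredients are classical. The parities form the Hadamard code, and
well-separated codes are a standard device in minimax lower bounds
\citep[Chapter 2]{T09}. The bound of $1/2$ is a variant of the $\chi^2$ form of
Fano's inequality \citep{G11,GMS20}, which we derive in one line. Our lower
bounds rely on no cited result. Section~\ref{sec:indep} proves the main theorem,
and Section~\ref{sec:dep} deduces the order-dependent version from the same
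calculation.

\section{Order-Independent Compression Schemes}\label{sec:indep}

We use the definitions of \citet{HK19}. Let $\X$ be a measurable space whose
points are measurable, and let $\Z=\X\times\{0,1\}$. A classifier is a measurable
map $h:\X\to\{0,1\}$. Given a distribution $P$ on $\Z$, let
$Z_{[n]}=(Z_1,\dots,Z_n)$ consist of independent examples $Z_i=(X_i,Y_i)\sim P$,
and write
\[
R(h;P)=P(\{(x,y):h(x)\ne y\}),\qquad
\hat R(h;Z_{[n]})=\frac1n\sum_{i=1}^n\ind[h(X_i)\ne Y_i].
\]
Logarithms without a subscript are natural, and $[k]=\{1,\dots,k\}$.

A \emph{reconstruction function} $\rho$ of size $k$ assigns a classifier to each
multiset of at most $k$ elements of $\Z$. A \emph{compression function} $\kappa$
selects from each sample a sub-multiset of size at most $k$. Let
$\Hs_{k,\rho}(Z_{[n]})$ be the set of classifiers $\rho(S)$, as $S$ ranges over
all such sub-multisets of $Z_{[n]}$. The worst-case rates of agnostic learning
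and of uniform convergence are
\begin{align*}
\Ag(n,k)&=\sup_\rho\,\inf_\kappa\,\sup_P\;
 \E\Big[R\big(\rho(\kappa(Z_{[n]}));P\big)
   -\min_{h\in\Hs_{k,\rho}(Z_{[n]})}R(h;P)\Big],\\
\UC(n,k)&=\sup_{\rho,P}\;
 \E\max_{h\in\Hs_{k,\rho}(Z_{[n]})}\big|\hat R(h;Z_{[n]})-R(h;P)\big|.
\end{align*}
An empirical risk minimizer in $\Hs_{k,\rho}(Z_{[n]})$ has excess risk at most
twice the largest deviation, so
\begin{equation}\label{eq:erm}
\Ag(n,k)\le 2\,\UC(n,k).
\end{equation}

The following is the main theorem of \citet{HK19}, with explicit
constants.\footnote{They assume $n\ge ck$ for a sufficiently large numerical
constant $c$. The proof in their arXiv version takes $\log_2 c\ge 32e^4$.}

\begin{theorem}\label{thm:ag}
If $n,k\in\nats$ satisfy $|\X|\ge n\ge16k$, then
\[
\Ag(n,k)\ge\frac1{26}\sqrt{\frac{k\log(n/k)}{n}}.
\]
\end{theorem}

Inequality \eqref{eq:erm} transfers this to uniform convergence.

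\begin{theorem}\label{thm:uc}
If $n,k\in\nats$ satisfy $|\X|\ge n\ge16k$, then
\[
\UC(n,k)\ge\frac1{52}\sqrt{\frac{k\log(n/k)}{n}}.
\]
\end{theorem}

In the other direction, $\UC(n,k)$ is at most a numerical constant times
\eqref{eq:rate} whenever $n\ge ek$, by the argument of \citet[Theorem 2]{GHS05}.
Both rates are therefore determined up to numerical constants.

\begin{corollary}
If $n,k\in\nats$ satisfy $|\X|\ge n\ge16k$, then
\[
\Ag(n,k)\asymp\UC(n,k)\asymp\sqrt{\frac{k\log(n/k)}{n}}.
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
Let $m=2^d\ge16$ be the largest power of two with $km\le n$, and put
\[
V=\mathbb{F}_2^d,\qquad \epsilon=\sqrt{\frac{k\log m}{2n}}<1.
\]
Identify $U=[k]\times V$ with a subset of $\X$, and call $\{t\}\times V$
\emph{block} $t$. For $b=(b_1,\dots,b_k)\in V^k$, define the classifier
\[
h_b(t,v)=\langle b_t,v\rangle \bmod 2,
\]
with $h_b=0$ outside $U$. The reconstruction function adds the retained vectors
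in each block:
\[
\rho(S)=h_b,\qquad\text{where}\quad b_t=\sum_{((t,v),y)\in S}v
\quad\text{for each } t\in[k].
\]
Here an empty sum is $0$, and examples outside $U$ are ignored.

For $a\in V^k$, let $P_a$ be the distribution under which $X$ is uniform on $U$
and, given $X$, the label equals $h_a(X)$ with probability $(1+\epsilon)/2$. If
$b_t=a_t$, then $h_b$ has error rate $(1-\epsilon)/2$ on block $t$. Otherwise the
nonzero linear form $\langle b_t-a_t,\cdot\rangle$ vanishes on exactly half of
$V$, so that error rate is $1/2$. Hence
\begin{equation}\label{eq:risk}
R(h_b;P_a)=\frac12-\frac{\epsilon}{2k}\sum_{t=1}^k\ind[b_t=a_t].
\end{equation}
Draw $a$ uniformly from $V^k$, and then draw $Z_{[n]}$ from $P_a^n$.

\medskip\noindent\emph{The right vector is often in the sample.}
Form $S^*$ by taking, for each $t$, one example with instance $(t,a_t)$ if the
sample has one. Then $\rho(S^*)=h_{b^*}$ lies in $\Hs_{k,\rho}(Z_{[n]})$, and
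$b^*_t=a_t$ whenever $(t,a_t)$ was sampled. Since $|U|\le n$,
\begin{equation}\label{eq:present}
\Prob(b^*_t=a_t)\ge1-\Big(1-\frac1{|U|}\Big)^n\ge1-\frac1e>\frac58.
\end{equation}

\medskip\noindent\emph{The learner finds it less often.}
We claim that every $V^k$-valued function $\hat b$ of the sample satisfies, for
each $t$,
\begin{equation}\label{eq:found}
\Prob(\hat b_t=a_t)\le\frac12.
\end{equation}
Fix $t$ and condition on $(a_s)_{s\ne t}$. Let $Q$ be $P_a$ with the labels in
block $t$ replaced by fair coin flips, so that $Q$ does not depend on $a_t$. Let
$L_v$ be the likelihood ratio $dP_a^n/dQ^n$ when $a_t=v$. Under $Q^n$, it is a
product of $n$ independent factors, each taking the values $1+\epsilon$ and
$1-\epsilon$ with probability $1/(2k)$ apiece, and the value $1$ otherwise. Thus
\[
\E_{Q^n}L_v^2=(1+\epsilon^2/k)^n\le e^{n\epsilon^2/k}=\sqrt m.
\]
By the Cauchy--Schwarz inequality, the conditional probability that
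$\hat b_t=a_t$ is
\[
\frac1m\sum_{v\in V}\E_{Q^n}\big[L_v\,\ind[\hat b_t=v]\big]
=\frac1m\,\E_{Q^n}L_{\hat b_t}
\le\frac1m\Big(\E_{Q^n}\sum_{v\in V}L_v^2\Big)^{1/2}
\le m^{-1/4}\le\frac12,
\]
which proves \eqref{eq:found}.

\medskip
Now let $\kappa$ be any compression function. Then
$\rho(\kappa(Z_{[n]}))=h_{\hat b}$ for a function $\hat b$ of the sample, and
\eqref{eq:risk}, \eqref{eq:present} and \eqref{eq:found} give
\begin{equation}\label{eq:gap}
\E\big[R(h_{\hat b};P_a)-R(h_{b^*};P_a)\big]
\ge\frac\epsilon2\Big(\frac58-\frac12\Big)=\frac{\epsilon}{16}.
\end{equation}
The left side is an average over $a$, so the bound holds for some fixed $a$.
Therefore $\Ag(n,k)\ge\epsilon/16$. Finally, $n/k<2m\le m^{5/4}$ gives
$\log m\ge\frac45\log(n/k)$, and $\frac1{16}\sqrt{2/5}>\frac1{26}$.
\end{proof}

\section{Order-Dependent Compression Schemes}\label{sec:dep}

In an \emph{order-dependent} scheme, $\rho$ takes a sequence of at most $k$
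examples, and $\kappa$ may return any sequence $(Z_{i_1},\dots,Z_{i_j})$ with
$j\le k$ and $i_1,\dots,i_j\in[n]$. As in \citet{HK19}, indices may repeat. Let
$\Hs_{k,\rho}(Z_{[n]})$ now consist of the reconstructions of all these
sequences, and define $\Ag^o(n,k)$ and $\UC^o(n,k)$ by the same formulas as
before. Empirical risk minimization and the bound of \citet{GHS05} give, for
$n\ge2$,
\begin{equation}\label{eq:upper-o}
\Ag^o(n,k)\le2\,\UC^o(n,k)\lesssim\sqrt{\frac{k\log n}{n}}.
\end{equation}
\citet{HK19} also proved the matching lower bound, which we recover in the
following form.

\begin{theorem}\label{thm:ag-o}
If $n,k\in\nats$ satisfy $n\ge2$ and $|\X|\ge n\ge16k\log n$, then
\[
\Ag^o(n,k)\ge\frac1{36}\sqrt{\frac{k\log n}{n}}.
\]
\end{theorem}

The two inequalities in \eqref{eq:upper-o} then yield the remaining statements.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:ag-o},
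\[
\UC^o(n,k)\ge\frac1{72}\sqrt{\frac{k\log n}{n}}.
\]
\end{theorem}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:ag-o},
\[
\Ag^o(n,k)\asymp\UC^o(n,k)\asymp\sqrt{\frac{k\log n}{n}}.
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:ag-o}]
We let each retained point name the parities of $r$ blocks, with its position in
the sequence saying which blocks these are. Suppose that $r\in\nats$ and
$m=2^d\ge16$ satisfy
\begin{equation}\label{eq:params}
m^r\le krm\le n.
\end{equation}
Define $V$, $U$, $h_b$ and $P_a$ as in the proof of Theorem~\ref{thm:ag}, with
$kr$ blocks in place of $k$ and with $\epsilon=\sqrt{kr\log(m)/(2n)}$. Draw $a$
uniformly from $V^{kr}$. The derivations of \eqref{eq:risk} and \eqref{eq:found}
used neither $\rho$ nor the maximality of $m$, so both hold with $kr$ in place
of $k$.

Since $|U|=krm\ge m^r$, there is a map $\phi:\X\to V^r$ with $\phi(U)=V^r$. Set
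$\rho((x_1,y_1),\dots,(x_j,y_j))=h_b$, where $b\in V^{kr}$ is the concatenation
of $\phi(x_1),\dots,\phi(x_j)$, padded with zeros. Choose $u_1,\dots,u_k\in U$,
depending only on $a$, such that $a=(\phi(u_1),\dots,\phi(u_k))$. Let the $j$th
entry of $S^*$ be an example with instance $u_j$ if the sample has one, and $Z_1$
otherwise. Write $\rho(S^*)=h_{b^*}$. Whenever $u_j$ is sampled, $b^*$ agrees
with $a$ on the $j$th group of $r$ blocks, so \eqref{eq:present} holds for every
block. Thus \eqref{eq:gap} holds as well, and
\begin{equation}\label{eq:gap-o}
\Ag^o(n,k)\ge\frac1{16}\sqrt{\frac{k\log(m^r)}{2n}}.
\end{equation}

It remains to choose $m$ and $r$. The hypotheses force $n\ge32$, and hence
$n\ge16k$. Two choices satisfy \eqref{eq:params}.
\begin{itemize}
\item Take $r=1$, and let $m$ be the largest power of two with $km\le n$. Here
$m^r>n/(2k)$.
\item Take $m=16$ and $r=\lfloor\log_{16}(16k)\rfloor$. Here $k<m^r\le16k\le krm$,
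and $krm\le n$ because $r\le\log n$.
\end{itemize}
The product of the two values of $m^r$ exceeds $n/2\ge n^{4/5}$, so one of them
exceeds $n^{2/5}$. Substituting it in \eqref{eq:gap-o} completes the proof,
since $16\sqrt5<36$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Anthony and Bartlett(1999)]{AB99}
M.~Anthony and P.~L. Bartlett.
\newblock \emph{Neural Network Learning: Theoretical Foundations}.
\newblock Cambridge University Press, 1999.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
\newblock Proper learning, Helly number, and an optimal SVM bound.
\newblock In \emph{Conference on Learning Theory}, PMLR 125:582--609, 2020.

\bibitem[Floyd and Warmuth(1995)]{FW95}
S.~Floyd and M.~K. Warmuth.
\newblock Sample compression, learnability, and the Vapnik--Chervonenkis
dimension.
\newblock \emph{Machine Learning}, 21(3):269--304, 1995.

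\bibitem[Gerchinovitz et~al.(2020)]{GMS20}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
\newblock Fano's inequality for random variables.
\newblock \emph{Statistical Science}, 35(2):178--201, 2020. arXiv:1702.05985.

\bibitem[Graepel et~al.(2005)]{GHS05}
T.~Graepel, R.~Herbrich, and J.~Shawe-Taylor.
\newblock PAC-Bayesian compression bounds on the prediction error of learning
algorithms for classification.
\newblock \emph{Machine Learning}, 59(1--2):55--76, 2005.

\bibitem[Guntuboyina(2011)]{G11}
A.~Guntuboyina.
\newblock Lower bounds for the minimax risk using $f$-divergences, and
applications.
\newblock \emph{IEEE Transactions on Information Theory}, 57(4):2386--2399, 2011.

\bibitem[Hanneke and Kontorovich(2019)]{HK19}
S.~Hanneke and A.~Kontorovich.
\newblock A sharp lower bound for agnostic learning with sample compression
schemes.
\newblock In \emph{Algorithmic Learning Theory}, PMLR 98:489--505, 2019.
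\newblock Our description follows the preprint, \emph{A new lower bound for
agnostic learning with sample compression schemes}, arXiv:1805.08140, 2018.

\bibitem[Hanneke and Kontorovich(2021)]{HK21}
S.~Hanneke and A.~Kontorovich.
\newblock Stable sample compression schemes: New applications and an optimal SVM
margin bound.
\newblock In \emph{Algorithmic Learning Theory}, 2021. arXiv:2011.04586.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~K. Warmuth.
\newblock Relating data compression and learnability.
\newblock Unpublished manuscript, 1986.

\bibitem[Tsybakov(2009)]{T09}
A.~B. Tsybakov.
\newblock \emph{Introduction to Nonparametric Estimation}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
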